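# The Privacy Horizon of Exact Weighted Random Walk Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random walk stochastic gradient descent (SGD) in which nodes are sampled in proportion to private gradient-Lipschitz constants. Ayache and El Rouayheb protect these constants by perturbing them, which also perturbs the sampling distribution. We ask how long a walk with the exact distribution can remain differentially private against $c$ colluding nodes. The coalition sees when, and over which edges, the token enters and leaves it. Model values are not part of its view. For a node of degree $d$, $2\le c\le d$ and fixed privacy parameters, we prove that no exact time-homogeneous Markov chain on the nodes hides a factor of two in that node's constant for more than $O((d/c)^2)$ visits. Conversely, on every connected graph, a walk that shares no constants and adds no noise is private for $\Omega\big((d/c)^2/(\kappa^2\ln^4 D)\big)$ visits, provided $d/c$ is at least a large constant times $\kappa^2\ln^4D$. Here $D$ bounds the degrees and $\kappa$ bounds the ratio of the constants. For bounded $\kappa$, the bounds match up to a power of $\ln D$, whatever the size or mixing time of the graph. On regular graphs, the Metropolis–Hastings walk fails after $O(d/c)$ visits, even if its acceptance decisions are computed securely.

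## I. Introduction

We study decentralized learning by a token that carries a model across a graph and is updated at each node it visits. The Weighted Random Walk SGD of Ayache and El Rouayheb [1] visits node $i$ with frequency proportional to the gradient-Lipschitz constant $L_i$ of its loss. Its Metropolis–Hastings (MH) rule requires neighbors to exchange these constants, which depend on their data. The private variant in [1] exchanges Gamma-distributed substitutes instead. Its guarantee holds against all other nodes together and for any number of steps. However, its stationary distribution is random, and equals the target only on average.

One might avoid the noise by never revealing the constants. The difficulty is that the schedule of visits is itself a function of them. A footnote in [1] observes that refreshing the noise at each visit invites an averaging attack. We show that every exact walk faces such an attack. We also determine how long it can be postponed, up to logarithms, when the constants have bounded ratio.

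### A. Previous work

The weighted walk of [1] combines importance sampling [2] with Markov chain gradient descent [3]. Liu, Dwyer and El Rouayheb [4] study its entrapment at heavy nodes, but not its privacy.

Our privacy notion is the network differential privacy of Cyffers and Bellet [5], which was applied to walks on general graphs in [6]. In those works the transition matrix is public, and noise protects the data entering the model. Here the transition matrix is the secret. Egger et al. [7] treat return times as side information about the source of an update. Guerraoui et al. [8] bound the anonymity of gossip by disclosing where a killed walk dies, and our proof uses a related device.

Benjamini et al. [9] recover spectral information from return times to one node. The works [10], [11] recover graph structure or vertex weights from passage-time distributions. We are not aware of an earlier privacy guarantee, or impossibility bound, for the schedule of an exact weighted walk.

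The chain we use is classical: it is the maximum-degree chain [12] with the holding times of a trap model [13]. Our contribution is its privacy analysis and the matching lower bound. The analytic lemma in that analysis combines Stein's interpolation argument for symmetric Markov semigroups [14] with Glaeser's inequality for nonnegative functions [15].

### B. Contributions

Fix a node of degree $d$, a coalition size $c\le d$, and constant privacy parameters.

1. **A lower bound for all exact walks (Theorem 1).** For $c\ge2$, every exact time-homogeneous chain reveals a factor of two in the node's constant within $O((d/c)^2)$ visits. This holds even if a trusted party designs the chain from all the constants. For reversible chains it also holds with $c=1$.
2. **A nearly optimal walk (Theorem 2).** One local rule attains this horizon on every graph, up to a factor $O(\kappa^2\ln^4D)$, at every node for which $d/c$ exceeds that factor. The guarantee accounts for the timing of every excursion, however long.
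3. **A quadratic separation from MH (Corollary 1).** On regular graphs, MH lasts only $O(d/c)$ visits.
4. **Two examples (Section V).** A nonreversible chain can beat the lower bound when $c=1$. On complete graphs, for $\kappa$ up to nearly $\sqrt N$, the factor $\kappa^2$ is necessary for rules with linear hitting times.

Like the privacy analysis in [1], ours concerns the sampling mechanism. Protecting the model values is a separate problem. Our lower bounds remain valid if the coalition also sees those values.

### C. Organization

Section II defines the problem. Section III gives the lower bound, and Section IV gives the algorithm and its guarantee. Section V contains the examples and Section VI concludes. All proofs are in the appendices.

## II. Problem Description

### A. Problem Setting

**Network model.** The network is a connected undirected graph $\mathcal G$ on $N\ge2$ nodes. The neighbor set $\mathcal N(i)$ excludes $i$, although the token may stay where it is. A public number $D\ge2$ bounds all degrees.

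**Data and learning objective.** The nodes minimize $f=\frac1N\sum_i f_i$ over a compact convex set $\mathcal W$, where $\nabla f_i$ is $L_i$-Lipschitz. The vector $L$ lies in $[a,b]^N$, with $a>0$ public. We write
$$\kappa=b/a,\qquad \Lambda=\sum_iL_i,\qquad \pi_L(i)=L_i/\Lambda .$$

### B. Exact Random Walk Rules

**Definition 1.** An *exact rule* assigns to each $L$ an initial distribution and an irreducible transition matrix $P_L$ with stationary distribution $\pi_L$. The matrix is supported on the edges of $\mathcal G$ and the diagonal. The rule is *reversible* if every $P_L$ is reversible.

Let $X_t$ be the position of the token and $\Pr_L$ the law of its path. Fix a node $u$ of degree $d$. A *visit* to $u$ begins at time $t$ if $X_t=u$ and either $t=0$ or $X_{t-1}\ne u$. Let $\tau_1<\tau_2<\cdots$ be these times, and let $n_T$ count those that are at most $T$.

### C. Privacy against Coalitions

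The *view* of a coalition $S\not\ni u$ is the list of triples $(t,X_t,X_{t+1})$ with $0\le t<T$ and $\{X_t,X_{t+1}\}\cap S\ne\emptyset$. The index $t$ is included because the step size in [1] depends on it, so the active node must know it.

**Definition 2.** For $\epsilon\ge0$ and inputs $L,L'$ that differ only at $u$, let
$$\delta_T(L,L')=\max_{S\not\ni u,\ 1\le |S|\le c}\ \sup_O\ \big[\Pr\nolimits_L(O)-e^\epsilon\Pr\nolimits_{L'}(O)\big],$$
where $O$ ranges over events determined by the view of $S$. The rule is *$(\epsilon,\delta)$-private for $u$ at time $T$* if $\delta_T(L,L')\le\delta$ for all such pairs.

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## III. Limits of Exact Weighted Random Walks

### A. A Lower Bound for Every Rule

**Theorem 1.** *Consider any exact rule. Let $L,L'$ differ only at $u$, with $L_u\ge2L'_u$, and let $T,n\ge1$.*

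*(i) If $2\le c\le d$, then*
$$\delta_T(L,L')\ \ge\ \Pr\nolimits_L(n_T\ge n)-C\exp\Big(\epsilon-\frac{nc^2}{Cd^2}\Big).\tag{1}$$

*(ii) If $c=1$ and the rule is reversible, then (1) holds either as written or with $L$ and $L'$ exchanged.*

To change the stationary mass of $u$, a rule must change how often $u$ is entered or how long it keeps the token. A coalition of neighbors sees a fraction $c/d$ of the entries. It sees both ends of a fraction about $(c/d)^2$ of the visits. Appendix A turns these observations into tests that need no mixing assumption.

When $c=d\ge2$, the horizon is a constant number of visits. Exact sampling is therefore incompatible with a lasting guarantee against all other nodes, which is the kind sought in [1].

### B. Comparison to Metropolis–Hastings

On a $d$-regular graph, the weighted walk of [1] has $P_L(i,j)=\frac1d\min\{1,L_j/L_i\}$ for neighbors $i,j$. Suppose an ideal secure protocol makes each acceptance decision, so that only the moves are visible.

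**Corollary 1.** *Let $\mathcal G$ be $d$-regular, $\kappa\ge2$ and $1\le c\le d$. Take $L=(2a,\dots,2a)$, and obtain $L'$ by setting $L'_u=a$. Then the MH walk satisfies*
$$\delta_T(L,L')\ge\Pr\nolimits_L(n_T\ge n)-C\exp\Big(\epsilon-\frac{nc}{Cd}\Big).$$

The MH walk loses a factor $d/c$ because its entry probabilities depend on $L_u$. The next rule removes this dependence.

## IV. Private Weighted Random Walk without Noise

### A. Holding-Time Random Walk SGD

**Algorithm 1.** Draw $X_0$ from a distribution that does not depend on $L$, and choose $w^{(0)}\in\mathcal W$. For $t=0,\dots,T-1$, the node $i=X_t$ does the following.

1. It sets $w^{(t+1)}=\Pi_{\mathcal W}\big(w^{(t)}-\gamma^{(t)}\frac a{L_i}\nabla f_i(w^{(t)})\big)$, where $\gamma^{(t)}$ is the step size.
2. With probability $a\deg(i)/(4DL_i)$, it passes the token to a uniformly random neighbor. Otherwise it keeps the token.

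Every edge carries stationary flow $a/(4D\Lambda)$ in each direction. The rule is therefore exact, reversible and aperiodic, and its stationary mean gradient is $(aN/\Lambda)\nabla f$. No node sends its constant or its degree.

Comparing edge flows shows that its spectral gap is at least $d_{\min}/(4\kappa D)$ times that of the MH walk, where $d_{\min}$ is the minimum degree. Steps spent waiting cost no communication.

### B. Privacy Analysis

**Theorem 2.** *Run Algorithm 1 on any connected graph. Let $L,L'$ differ only at $u$, and let $1\le c\le d$ and $0<\epsilon\le1$. Put*
$$\Xi=\frac{\ln^4D}{\epsilon^2}\Big(\frac{L_u-L'_u}{a}\Big)^2 .$$
*For all integers $T\ge1$ and $n\ge0$,*
$$\delta_T(L,L')\le\Pr\nolimits_L(n_T>n)+C\,\Xi\Big(\frac cd+\frac{nc^2}{d^2}\Big).\tag{2}$$
*If $X_0$ is uniform, then also*
$$\delta_T(L,L')\le C\,\Xi\Big(\frac cd+\frac{c^2T}{NDd}\Big).\tag{3}$$

Heuristically, the holding time at $u$ is hidden among about $d/c$ other holding times. This alone suggests a horizon of only $d/c$ visits. The second factor arises because the number of hops is also uncertain, even given both endpoints of an excursion. Appendix B proves this using reversibility.

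Theorems 1 and 2 express privacy through the same quantity, the number of visits to $u$.

**Corollary 2.** *Let $0<\epsilon\le1$, $0<\eta<1$ and $2\le c\le d$. Assume $d/c\ge C\kappa^2\ln^4D/(\eta\epsilon^2)$, and set*
$$n_+=\Big\lceil C\frac{d^2}{c^2}\ln\frac C\eta\Big\rceil,\qquad n_-=\Big\lfloor\frac{\eta\epsilon^2}{C\kappa^2\ln^4D}\cdot\frac{d^2}{c^2}\Big\rfloor .$$
*Let $T\ge1$, and let $L,L'$ differ only at $u$.*

- *Every exact rule has $\delta_T(L,L')\ge\Pr_L(n_T\ge n_+)-\eta$ when $L_u\ge2L'_u$.*
- *Algorithm 1 has $\delta_T(L,L')\le\Pr_L(n_T>n_-)+\eta$.*

This follows by substitution in (1) and (2).

## V. Examples

### A. A Single Observer on a Ring

Reversibility cannot be dropped from Theorem 1(ii).

**Proposition 3.** *On the ring with $N\ge3$ nodes and $\kappa=2$, use the exact rule that moves from $i$ to $i+1$ with probability $a/(2L_i)$ and otherwise stays. Start at $u+1$. For $c=1$, $\epsilon=0$, $n\ge1$ and $T=8nN$, all inputs differing only at $u$ satisfy*
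$$\Pr\nolimits_L(n_T\ge n)\ge\tfrac12,\qquad \delta_T(L,L')\le C\sqrt{n/N}.$$

Thus a node of degree two can be protected from any one observer for $\Omega(N)$ visits. By Theorem 1(i), two observers reduce this to $O(1)$.

### B. The Range of the Constants

**Proposition 4.** *Consider any exact rule and inputs $L,L'$ differing only at $u$, with $L_u>L'_u$. Suppose that for some $v\ne u$, the mean of $\min\{t\ge1:X_t=v\}$ is at most $H$ from every starting node under both inputs. Let $0<\eta<1$ and*
$$T\ge\frac{10H}{\eta^2}\Big(\frac{\Lambda}{L_u-L'_u}\Big)^2,$$
*where $\Lambda=\sum_i L_i$. Then $\delta_T(L,L')\ge1-(2+e^\epsilon)\eta$, already for $c=1$.*

On the complete graph, take $L'=(a,\dots,a)$ and $L_u=\kappa a$ with $2\le\kappa\le N$. Every rule with $H=O(N)$ on these two inputs loses privacy within $O(N^3/\kappa^2)$ steps. Algorithm 1 with $D=N-1$ is such a rule. By (3), with a uniform start and fixed privacy parameters, it stays private for $\Omega(N^3/(\kappa^2\ln^4N))$ steps, provided $\kappa^2\ln^4N$ is at most a small constant times $N$. In this regime the dependence on $\kappa$ is optimal too.

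## VI. Conclusion

For constants of bounded ratio and $2\le c\le d$, an exact weighted Markov chain can protect a node for about $(d/c)^2$ visits and no longer, up to logarithms of the maximum degree. A rule that shares nothing attains this horizon, while MH on regular graphs lasts at most its square root. We have not determined the best power of $\ln D$ or the best dependence on $\kappa$ for each graph. Rules that keep hidden state in the token are outside our lower bound.

## Appendix A: Proofs of Theorem 1 and Corollary 1

Let $P,P'$ be irreducible chains on $\mathcal G$, with stationary distributions $\pi,\pi'$ and path laws $\Pr,\Pr'$. Put
$$\nu=1-P(u,u),\qquad \nu'=1-P'(u,u),\qquad \beta=2^{1/4}.$$

The cycles between successive times $\tau_j$ are i.i.d. The mean occupation measure of such a cycle is proportional to $\pi$ [16, Ch. 2], and its value at $u$ is $1/\nu$. Hence
$$\mathbb E\,\#\{t\in[\tau_j,\tau_{j+1}):X_t=i\}=\frac{\pi(i)}{\pi(u)\nu}.\tag{4}$$
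Each cycle contains exactly one move into $u$. So the nodes from which visits $2,3,\dots$ are entered are i.i.d. with law
$$q(v)=\frac{\pi(v)P(v,u)}{\pi(u)\nu},\qquad v\in\mathcal N(u).$$

**Lemma 5 (Two tests).** *Let $S=S_1\cup S_2\subseteq\mathcal N(u)$ with $q(S_1)>0$. Assume one of the following.*

*(a) $P'(v,u)\le P(v,u)/\beta$ for all $v\in S_1$. In this case set $r=q(S_1)$.*

*(b) $P'(u,S_2)\ge\beta P(u,S_2)$. In this case set $r=q(S_1)P'(u,S_2)/\nu'$.*

*Then some event $O$ in the view of $S$ satisfies*
$$\Pr(O)\ge\Pr(n_T\ge n)-Ce^{-nr/C},\qquad \Pr{}'(O)\le Ce^{-nr/C}.$$

*Proof.* Call a move from $S_1$ to $u$ an *entry*, and let $k=\lfloor(n-1)q(S_1)/2\rfloor$. By Chernoff's bound, at least $k+1$ entries occur by time $T$ with $\Pr$-probability at least
$$\Pr(n_T\ge n)-e^{-(n-1)q(S_1)/8}.\tag{5}$$

(a) Let $J_t$ count the entries up to time $t$, and let $\sigma$ be the time of the $k$th entry. Put
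$$Z_t=\sum_{s<t}P(X_s,u)\mathbf 1\{X_s\in S_1\},\qquad O=\{\sigma\le T,\ Z_\sigma\le1.1k\}.$$
For $\lambda>0$, the process $\exp(-\lambda J_t+(1-e^{-\lambda})Z_t)$ is a supermartingale under $\Pr$. The process $\exp(\lambda J_t-(e^\lambda-1)Z_t/\beta)$ is one under $\Pr'$. Optional stopping gives
$$\Pr(Z_\sigma>1.1k)\le e^{k[\lambda-1.1(1-e^{-\lambda})]},\qquad \Pr{}'(O)\le e^{-k[\lambda-1.1(e^\lambda-1)/\beta]}.$$
Since $1<1.1<\beta$, a small absolute $\lambda$ makes both bounds at most $e^{-k/C}$. Combine this with (5).

(b) Let $m=\lceil1/(20\nu')\rceil$. Each entry starts a trial. The trial succeeds if the token next reaches $S$ within $m$ steps and does so by a move from $u$ to $S_2$. The coalition sees the outcome before the next trial starts.

By the strong Markov property, the outcomes are independent Bernoulli variables, with mean $s$ under $\Pr$ and $s'$ under $\Pr'$. (If the trials stop occurring under $\Pr'$, append independent ones.) A union bound gives $s\le mP(u,S_2)$. Counting only paths that stay at $u$ until they exit gives
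$$s'\ge P'(u,S_2)\sum_{j<m}(1-\nu')^j\ge0.95\,mP'(u,S_2).$$
Thus $s'\ge1.1s$ and $s'\ge P'(u,S_2)/(22\nu')$.

Let $O$ be the event that $k+1$ entries occur by time $T$ and at most $ks'/1.05$ of the first $k$ trials succeed. Chernoff's bound shows that this success count falls on the wrong side of the threshold with probability at most $e^{-ks'/C}$ under either law. Combine this with (5). ∎

**Proof of Theorem 1(i).** Take $P=P_L$ and $P'=P_{L'}$. For every neighbor $v$ of $u$,
$$\frac{\pi(v)}{\pi(u)}\le\frac12\,\frac{\pi'(v)}{\pi'(u)}.\tag{6}$$

*Case 1: $\nu'\ge\beta^2\nu$.* Put $j=\lfloor c/2\rfloor\ge c/3$. Let $S_1$ contain the $j$ neighbors with the largest $q(v)$. Let $S_2$ contain the $j$ neighbors with the largest $P'(u,v)-\beta P(u,v)$. By averaging, $q(S_1)\ge j/d$ and
$$P'(u,S_2)-\beta P(u,S_2)\ge\frac jd(\nu'-\beta\nu)\ge\frac jd\Big(1-\frac1\beta\Big)\nu'.$$
Lemma 5(b) applies with $r\ge c^2/(Cd^2)$.

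*Case 2: $\nu'<\beta^2\nu$.* By (6) and the stationarity of $\pi'$,
$$\sum_{v:q(v)>0}q(v)\frac{P'(v,u)}{P(v,u)}\le\sum_{v\in\mathcal N(u)}\frac{\pi(v)P'(v,u)}{\pi(u)\nu}\le\frac{\nu'}{2\nu}<\beta^{-2}.\tag{7}$$
By Markov's inequality, the neighbors with $P'(v,u)\le P(v,u)/\beta$ have $q$-mass at least $1-1/\beta$. Let $S_1$ be the $c$ heaviest of them, or all of them if there are fewer, and let $S_2=\emptyset$. Lemma 5(a) applies with $r\ge c/(Cd)$.

In both cases, $\Pr(O)-e^\epsilon\Pr'(O)$ is at least the right side of (1). ∎

**Proof of Theorem 1(ii).** Let $\varrho=L_u/L'_u\ge2$. Suppose first that $\nu'\ge\beta^2\varrho\nu$. With $P$ and $P'$ exchanged, the sum in (7) is at most $\varrho\nu/\nu'\le\beta^{-2}$. The argument of Case 2 with $c=1$ then gives the exchanged inequality.

Now suppose $\nu'<\beta^2\varrho\nu$. By reversibility, $q(v)=P(u,v)/\nu$. Choose $v$ with $q(v)\ge1/d$, and set $S_1=S_2=\{v\}$. If $P'(v,u)\le P(v,u)/\beta$, use Lemma 5(a). Otherwise, detailed balance gives
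$$P'(u,v)>\frac\varrho\beta P(u,v)\ge\beta P(u,v),\qquad \frac{P'(u,v)}{\nu'}\ge\frac1{\beta^3d}.$$
Lemma 5(b) then applies with $r\ge1/(\beta^3d^2)$. ∎

**Proof of Corollary 1.** Every neighbor $v$ has $P(v,u)=1/d$, $P'(v,u)=1/(2d)$ and $q(v)=1/d$. Apply Lemma 5(a) to any $c$ neighbors. ∎

## Appendix B: Proof of Theorem 2

### A. An Analytic Lemma

**Lemma 6.** *Let $\phi_1,\dots,\phi_k$ be polynomials that are nonnegative on $[-1,1]$. Suppose $\sum_j\phi_j\le m_0$ on $[-1,1]$ and $\sum_j|\phi_j|\le m_0\Gamma$ on the closed complex unit disc, where $\Gamma\ge e$. Then, with $0/0=0$,*
$$\sum_j\frac{\phi_j'(0)^2}{\phi_j(0)}\le36\,m_0\ln^2\Gamma .$$

*Proof.* Put $\psi_j(\zeta)=\phi_j(\tanh\zeta)$ on the strip $|\operatorname{Im}\zeta|\le\pi/4$, where $|\tanh\zeta|\le1$. Apply Hadamard's three-lines theorem on each half of the strip to $\sum_j\xi_j\psi_j$, for arbitrary constants $|\xi_j|=1$. This gives
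$$\sum_j|\psi_j(\zeta)|\le m_0\Gamma^{4|\operatorname{Im}\zeta|/\pi}.$$
Let $r=\pi/(4\ln\Gamma)$, and let $m_j$ be the mean of $|\psi_j|$ on the circle $|\zeta|=r$. Then $\sum_jm_j\le em_0$.

Fix $j$ with $m_j>0$, and write $\psi_j(\zeta)=\sum_ib_i\zeta^i$. Then $b_0=\phi_j(0)$, $b_1=\phi_j'(0)$ and $|b_i|\le m_jr^{-i}$. For real $|\zeta|\le r/2$,
$$0\le\psi_j(\zeta)\le b_0+b_1\zeta+2m_j\zeta^2/r^2 .$$
The choice $\zeta=-b_1r^2/(4m_j)$ is admissible and yields $b_1^2\le8m_jb_0/r^2$. Sum over $j$ and use $128e/\pi^2<36$. ∎

### B. Splitting the Walk into Segments

Rescale so that $a=1$, and put $\alpha=1/(4D)$. The walk crosses each edge out of $i$ with probability $\alpha/L_i$.

Fix a coalition $S$, and let $U$ be its complement. Let $B\subseteq U$ consist of $u$ and all nodes of $U$ adjacent to $u$ or to $S$. Then $|B|\le1+D+cD\le2D^2$.

We give the coalition extra information. At $x\in B$, let $s_x=|\mathcal N(x)\cap S|$. Randomly *mark* some steps that stay at $x$, so that a marked stay has probability $(c-s_x)\alpha/L_x$. This is possible because staying has probability at least $3/4$.

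A *break* is a marked stay or a move from $U$ into $S$. It has probability $c\alpha/L_x$ at $x\in B$, and zero elsewhere in $U$. Given a break at $x$, its type (a mark, or a move to a particular node of $S$) has a law independent of $L$.

Let $M=\operatorname{diag}(L_x)_{x\in U}$, and let $\Delta$ be the Laplacian of the subgraph induced on $U$. The non-break steps from $U$ have matrix
$$K=I-M^{-1}A,\qquad A=\alpha\big(\Delta+c\operatorname{diag}(\mathbf 1_B)\big).$$
Every component of that subgraph meets $B$, so $A$ is positive definite. The eigenvalues $\mu_i$ of $M^{-1}A$ lie in $(0,3/4]$, and $K(x,x)\ge1/2$. Define the symmetric matrices
$$p_t=K^tM^{-1},\qquad g=\sum_{t\ge0}p_t=A^{-1}.$$

A *segment* starts when the token enters $U$ from $S$, after a marked stay, or at time $0$ if $X_0\in U$. It ends with the next break. A segment started at $x$ makes $t$ non-break steps and then breaks at $y\in B$ with probability
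$$F_x(t,y)=c\alpha\,p_t(x,y).$$
The support of $F_x$ does not depend on $L$. Let $F'_x$ be the corresponding law under $L'$, and put
$$h_x^2=\sum_{t,y}\Big(\sqrt{F_x(t,y)}-\sqrt{F'_x(t,y)}\Big)^2,\qquad \mathcal H=\sum_{x\in B}h_x^2 .$$

### C. The Information in One Segment

**Lemma 7.** $\mathcal H\le C\,\dfrac cd\,(L_u-L'_u)^2\ln^4D$.

*Proof.* **Step 1: the derivative.** Treat $\theta=L_u\ge1$ as a variable. Define
$$\omega_t(x,y)=\sum_{s=0}^tp_s(x,u)p_{t-s}(u,y),\qquad\omega_{-1}=0 .$$
Differentiating the identity $\sum_tz^tp_t=((1-z)M+zA)^{-1}$ gives
$$\partial_\theta p_t=-(\omega_t-\omega_{t-1}).$$
By Cauchy–Schwarz, $\mathcal H\le\frac14(L_u-L'_u)^2\sup_{\theta\ge1}\mathcal I(\theta)$, where
$$\mathcal I=c\alpha\sum_{x,y\in B}\sum_{t\ge0}\frac{(\omega_t(x,y)-\omega_{t-1}(x,y))^2}{p_t(x,y)} .$$
Terms with $p_t(x,y)=0$ are omitted. It suffices to prove $\mathcal I\le C(c/d)\ln^4D$.

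Since $p_{s+1}\ge p_s/2$ entrywise, we have $\omega_{t-1}\le2\omega_t$, and therefore
$$|\omega_t-\omega_{t-1}|\le\omega_t.\tag{8}$$

**Step 2: the time spent at $u$.** We use the formula $1/g(x,x)=\min\{\varphi^{\mathsf T}A\varphi:\varphi(x)=1\}$. For $x\in B$ it gives $g(x,x)\le1/(c\alpha)\le4D$.

At least $d-c$ neighbors of $u$ lie in $B$, and $(1-z)^2+cz^2\ge1/2$ for all real $z$. Hence $1/g(u,u)\ge\alpha(c+(d-c)/2)$, so
$$g(u,u)\le\bar g:=\frac2{\alpha d}\le8D .$$

Let $\ell$ count how many of a segment's $t+1$ positions equal $u$. Then
$$R:=\frac{\omega_t(x,y)}{p_t(x,y)}=\frac{\mathbb E[\ell\mid x,t,y]}{\theta}.$$
From $u$, the variable $\ell$ is geometric with mean $\theta g(u,u)$. From any other start it is stochastically smaller. Thus $\mathbb E\ell^m\le m!\,(\theta\bar g)^m$, and Jensen's inequality gives $\sum_{t,y}F_x(t,y)R^m\le m!\,\bar g^m$.

Take $m=\lceil5\ln D\rceil$ and $R_0=em\bar g$. By (8), the terms of $\mathcal I$ with $R>R_0$ contribute at most
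$$\sum_{x\in B}\sum_{t,y}F_x(t,y)R^2\mathbf 1\{R>R_0\}\le|B|R_0^{2-m}m!\,\bar g^m\le|B|R_0^2e^{-m}\le\frac{C\ln^2D}{D}.$$
In the remaining terms, $1/p_t\le R_0/\omega_t$. Since $c\alpha R_0=2emc/d$,
$$\mathcal I\le\frac{C\ln^2D}{D}+\frac{Cc\ln D}{d}\sum_{t\ge0}\Phi_t,\qquad \Phi_t:=\sum_{x,y\in B}\frac{(\omega_t-\omega_{t-1})^2}{\omega_t}.\tag{9}$$

**Step 3: smoothness in time.** For complex $\rho$, let $K_\rho=I-\rho M^{-1}A$. Define $p^\rho_s$ and $\omega^\rho_t$ as before, with $K_\rho$ in place of $K$. Fix $t$, and put $\phi_{xy}(\rho)=\rho\,\omega_t^\rho(x,y)$.

At $\rho=1$ we have $\partial_\rho p_s^\rho=s(p_s-p_{s-1})$, which is zero for $s=0$. The product rule then gives $\partial_\rho\omega_t^\rho=t\omega_t-(t+1)\omega_{t-1}$. Consequently
$$\phi_{xy}(1)=\omega_t(x,y),\qquad\phi_{xy}'(1)=(t+1)\big(\omega_t(x,y)-\omega_{t-1}(x,y)\big).$$

For real $\rho\in[0,2]$, the matrix $K_\rho$ is nonnegative and substochastic. As $p_s^\rho$ is symmetric and all $L_x\ge1$, its row and column sums are at most one. Hence $\phi_{xy}\ge0$ and $\sum_{x,y\in B}\phi_{xy}\le2(t+1)$ on $[0,2]$.

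For complex $\rho$, choose $M$-orthonormal eigenvectors $e_i$ of $M^{-1}A$. Then
$$p_s^\rho(x,y)=\sum_i(1-\rho\mu_i)^se_i(x)e_i(y),$$
with $\sum_ie_i(x)^2=1/L_x\le1$ and $\sum_ie_i(x)^2/\mu_i=g(x,x)$.

If $|\rho-1|\le1$, then $|1-\rho\mu_i|\le1$, so $|p_s^\rho(x,y)|\le1$. Thus $\sum_{x,y\in B}|\phi_{xy}|\le2(t+1)\cdot4D^4$ on this disc. Lemma 6, applied to the polynomials $\phi_{xy}(1+z)$, gives
$$\Phi_t\le\frac{C\ln^2D}{t+1}.\tag{10}$$

If $|\rho-1|\le1/2$, then $|1-\rho\mu_i|\le1-\mu_i/2$. For $x,y\in B$ it follows that
$$|\omega_t^\rho(x,y)|\le\sum_{s\ge0}|p_s^\rho(x,u)|\le2\sqrt{g(x,x)g(u,u)}\le8D .$$
Thus $\sum_{x,y\in B}|\phi_{xy}|\le48D^5$ on this smaller disc. Lemma 6, applied to $\phi_{xy}(1+z/2)$ with $\Gamma=e$, gives
$$\Phi_t\le\frac{CD^5}{(t+1)^2}.\tag{11}$$

Use (10) for $t\le D^5$ and (11) afterwards. Then $\sum_t\Phi_t\le C\ln^3D$. Substituting in (9) and using $1/D\le c/d$ completes the proof. ∎

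### D. Adding Up the Segments

Let segment $k$ start at time $\sigma_k$ at node $x_k$. All expectations below are under $L$. We first show that
$$\mathcal E:=\mathbb E\sum_{k:\sigma_k\le\tau_{n+1}}h_{x_k}^2\le\Big(1+\frac{nc}d\Big)\mathcal H.\tag{12}$$

Until a segment reaches $u$, its evolution does not depend on $L_u$. From then on it is a segment started at $u$. Joint convexity of the squared Hellinger distance therefore gives, for every $x\in U$,
$$h_x^2\le\Pr(\text{a segment from }x\text{ reaches }u)\,h_u^2.\tag{13}$$
Exactly one segment with $\sigma_k\le\tau_1$ reaches $u$. So these segments contribute at most $h_u^2\le\mathcal H$ in expectation.

All later segments start in $B$. By (4), a cycle spends mean time $L_i/(\alpha d)$ at each node $i$. The mean number of segments that start at $x\in B$ during $(\tau_j,\tau_{j+1}]$ is thus
$$\sum_{v\in S\cap\mathcal N(x)}\frac{L_v}{\alpha d}\cdot\frac\alpha{L_v}+\frac{L_x}{\alpha d}\cdot\frac{(c-s_x)\alpha}{L_x}=\frac cd .$$
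Summing over $n$ cycles proves (12).

Now consider the following record:

- the initial node and all steps from $S$ before time $T$;
- the start node, length, end node and break type of every segment with $\sigma_k\le T$.

The view of $S$ is a function of this record. In the probability of a record, only the segment laws depend on $L_u$. Its likelihood ratio of $L'$ to $L$ is therefore $\prod_{\sigma_k\le T}Y_k^2$, where $Y_k=\sqrt{F'_{x_k}/F_{x_k}}$ is evaluated at the outcome of segment $k$. For every event $O$ in the view,
$$\Pr\nolimits_L(O)\le e^\epsilon\Pr\nolimits_{L'}(O)+\Pr\nolimits_L\Big(\sum_{\sigma_k\le T}\ln Y_k<-\frac\epsilon2\Big).\tag{14}$$

Put $Z_k=(Y_k-1)\mathbf 1\{\sigma_k\le\tau_{n+1}\}$ and $H_k=h_{x_k}^2\mathbf 1\{\sigma_k\le\tau_{n+1}\}$. Given the marked path up to time $\sigma_k$, the variable $Z_k$ has mean $-H_k/2$ and second moment $H_k$. By Markov's inequality and Kolmogorov's maximal inequality, the three bounds
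$$\sum_kZ_k^2\le\frac\epsilon8,\qquad\sum_k\frac{H_k}2\le\frac\epsilon8,\qquad\sup_j\Big|\sum_{k\le j}\Big(Z_k+\frac{H_k}2\Big)\Big|\le\frac\epsilon4$$
all hold except with probability $8\mathcal E/\epsilon+4\mathcal E/\epsilon+16\mathcal E/\epsilon^2\le28\mathcal E/\epsilon^2$.

When they hold, every $|Z_k|$ is less than $1/2$, so $\ln(1+Z_k)\ge Z_k-Z_k^2$. Every partial sum of $\ln(1+Z_k)$ is then at least $-\epsilon/2$. If also $n_T\le n$, then $Y_k=1+Z_k$ whenever $\sigma_k\le T$. The last term of (14) is therefore at most $\Pr_L(n_T>n)+28\mathcal E/\epsilon^2$. Together with (12) and Lemma 7, this proves (2).

For a uniform start, reversibility gives
$$\frac{\Pr_L(X_t=i)}{L_i}=\frac1N\sum_j\frac{P_L^t(i,j)}{L_j}\le\frac1N .$$
So a segment starts at a given $x\in B$ at a given positive time with probability at most $c\alpha/N$. A segment starting at time $0$ contributes at most $\mathcal H$, by (13). Repeat the argument with $T$ in place of $\tau_{n+1}$ and with $\mathcal E\le(1+c\alpha T/N)\mathcal H$. This proves (3). ∎

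## Appendix C: Proofs of Propositions 3 and 4

**Proof of Proposition 3.** Each holding time has mean at most $4$, so $\mathbb E\tau_n\le4nN$. Markov's inequality gives the first claim.

Fix an observer $v\ne u$. The walk reaches $v$ before $u$. The view of $v$ is then determined by quantities whose laws do not involve $L_u$, together with at most $8n+1$ independent tour lengths. Each tour length is the holding time $G_u$ at $u$ plus $N-2$ other independent geometric holding times.

Each of these other times takes each of the values $1$ and $2$ with probability at least $3/16$. We may thus generate it as a uniform element of $\{1,2\}$ with probability $3/8$. Their sum is then a mixture of shifts of $\operatorname{Bin}(m,1/2)$, with $m\sim\operatorname{Bin}(N-2,3/8)$.

Let $b_k$ be the mass function of $\operatorname{Bin}(m,1/2)$. Its squared Hellinger distance from its unit shift is at most
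$$\sum_k\frac{(b_k-b_{k-1})^2}{b_k+b_{k-1}}=\frac2{m+1}.$$
By the triangle inequality and convexity, the two laws of a tour length have squared Hellinger distance at most
$$2\,\mathbb E(G_u-G'_u)^2\;\mathbb E\frac1{m+1}\le\frac CN,$$
where $G'_u$ is an independent holding time under $L'$. Squared Hellinger distance is subadditive over independent samples, and its square root bounds total variation. The second claim follows. ∎

**Proof of Proposition 4.** By Kac's formula, the return time $\xi$ to $v$ has mean $\mu=\Lambda/L_v\le H$ under $L$. Under $L'$ its mean is $\mu-\Delta$, where $\Delta=(L_u-L'_u)/L_v\le\mu$. Under either input, the Markov property gives
$$\mathbb E\xi^2\le2\sum_{t\ge0}\mathbb E\big[(\xi-t)\mathbf 1\{\xi>t\}\big]\le2H\,\mathbb E\xi\le2H\mu .$$

Let $k=\lceil8H\mu/(\eta\Delta^2)\rceil$. Let $O$ be the event that $v$ observes $k$ complete returns by time $T$ and that the first $k$ have average length above $\mu-\Delta/2$. By Chebyshev's inequality, this average falls on the wrong side of the threshold with probability at most $\eta$ under either input.

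Under $L$, the mean time needed to observe these returns is at most $H+k\mu\le10H\mu^2/(\eta\Delta^2)\le\eta T$. Hence $\Pr_L(O)\ge1-2\eta$ and $\Pr_{L'}(O)\le\eta$. ∎

It remains to check the hitting time claimed for Algorithm 1 in Section V-B. On the complete graph, reaching $v$ from another node takes $N-1$ hops on average, and includes at most two visits to $u$ on average. The mean holding time is at most $4\kappa$ at $u$ and equals $4$ elsewhere. So we may take $H=1+4(N-1)+8\kappa\le12N$.
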